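\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent\textbf{Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\SK}{\mathcal{S}_{KKT}}

\title{Q-Linear Convergence of the Proximal Augmented Lagrangian Method for Non-Convex Conic Programming without Second-Order Sufficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the proximal augmented Lagrangian method (PALM) near solutions of non-convex conic programs that need not be isolated. Zhang and Zhang proved local Q-linear convergence under the second-order sufficient condition and calmness of the multiplier mapping. For nonlinear, second-order cone and semidefinite programs, we obtain the same rate under two weaker assumptions: the non-strict form of the second-order condition at a single KKT point, and calmness of the KKT solution mapping at that point. The solution set may be non-convex and non-smooth, the multipliers may vary along it, and the augmented Lagrangian may have no local saddle point. The proximal term carries a constant weight, whose sharp threshold is the squared Lipschitz modulus of the multiplier sets along the solution set. This threshold is zero under the earlier assumptions. Both of our assumptions are also necessary for exact steps to pass the step-length test of the method. A version for all $\mathcal C^2$-cone reducible sets contains the theorem of Zhang and Zhang.

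\vskip 12pt \noindent \textbf{Key words}: proximal augmented Lagrangian method, non-isolated solutions, calmness, second-order necessary condition, conic programming, Q-linear convergence.

\vskip 12pt \noindent \textbf{MSC 2020}: 90C30, 90C22, 90C31, 65K05
\end{abstract}

\section{Introduction}

This paper concerns the conic program
\begin{equation}\label{P}
\min_{x\in X}\ f(x)\quad\mbox{s.t.}\quad g(x)\in K.
\end{equation}
Here $X$ and $H$ are Euclidean spaces, $f:X\to\mathbb R$ and $g:X\to H$ are twice continuously differentiable, and $K\subset H$ is closed, convex and $\mathcal C^2$-cone reducible (Definition \ref{d:red}). We call $K$ a \emph{standard cone} if it is a finite product of zero cones, non-negative orthants, second-order cones and positive semidefinite cones. Standard cones are $\mathcal C^2$-cone reducible \cite{BS,Shapiro}.

For a multiplier $\lambda$ and a penalty parameter $c>0$, the augmented Lagrangian is
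\[
\mathcal L(x,\lambda,c):=f(x)+\frac c2\dist^2\big(g(x)+c^{-1}\lambda,K\big)-\frac1{2c}\|\lambda\|^2 .
\]
The augmented Lagrangian method (ALM) obtains $x^{k+1}$ by approximately minimizing $\mathcal L(\cdot,\lambda^k,c_k)$ and then sets
\begin{equation}\label{dual}
\lambda^{k+1}=\lambda^k+c_k\Big[g(x^{k+1})-\Pi_K\big(g(x^{k+1})+c_k^{-1}\lambda^k\big)\Big].
\end{equation}

The method goes back to Hestenes \cite{Hestenes} and Powell \cite{Powell}. Its classical local theory \cite{Bertsekas} uses linear independence of the active gradients, strict complementarity and the second-order sufficient condition (SOSC). Fern\'andez and Solodov \cite{FS} showed that the SOSC suffices for nonlinear programming (NLP). For equality constraints, Izmailov, Kurennoy and Solodov \cite{IKS} replaced it by noncriticality of the multiplier. In the non-polyhedral case, Sun, Sun and Zhang \cite{SSZ} and Kanzow and Steck \cite{KS} obtained linear rates with a unique multiplier. Wang and Ding \cite{WD} and Hang and Sarabi \cite{HS} allowed non-unique multipliers by combining the SOSC with calmness conditions.

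The proximal augmented Lagrangian method (PALM) of Rockafellar \cite{R76} keeps (\ref{dual}) and uses the subproblem
\begin{equation}\label{sub}
\min_{x\in X}\ \mathcal L(x,\lambda^k,c_k)+\frac{\theta}{2c_k}\|x-x^k\|^2 .
\end{equation}
The usual weight is $\theta=1$. If $K$ is a cone, any other constant $\theta>0$ amounts to running the usual method on the rescaled constraint $\sqrt\theta\,g(x)\in K$ with penalty parameters $c_k/\theta$. Izmailov and Solodov \cite{IS} proved local linear convergence of PALM for NLP under the SOSC. Zhang and Zhang \cite[Theorem 3.1]{ZZ}, whose work is the closest to ours, proved Q-linear convergence for (\ref{P}) under the SOSC and calmness of the multiplier mapping.

Each of these non-convex results requires the primal solution to be isolated. Non-isolated solutions can be handled for convex problems \cite{R76,CST}, and under local substitutes for convexity: variational sufficiency \cite{R23}, hypomonotonicity of the inverse operator \cite{Pennanen}, or a weak Minty condition \cite{ELP}. These substitutes fail already for $\min\{x_1x_2\mid x_2=0\}$. For non-convex quadratic programs, Hermans, Themelis and Patrinos \cite{HTP} proved global convergence, with an R-linear rate, of a variant of PALM that holds the proximal center fixed during an inner loop of multiplier updates.

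Our aim is to remove second-order sufficiency from the theorem of \cite{ZZ}. We write SONC for the condition obtained from the SOSC by replacing ``$>$'' with ``$\ge$''. We prove the following.
\begin{itemize}
\item For a standard cone, calmness of the KKT solution mapping and the SONC at one KKT point imply local Q-linear convergence of inexact PALM whenever $\theta>\bar\ell^{\,2}$ (Theorem \ref{main}). The number $\bar\ell$ is the Lipschitz modulus of the multiplier sets along the solution set. The main difficulty is to show that $\bar\ell$ is finite without a constraint qualification (Theorem \ref{lip}).
\item For other $\mathcal C^2$-cone reducible sets, the same conclusion holds if, in addition, $\bar\ell<\infty$ and $f$ is constant on the nearby KKT points. Under the assumptions of \cite{ZZ} these conditions hold with $\bar\ell=0$, so $\theta=1$ is allowed.
\item All these assumptions, and the bound $\theta\ge\bar\ell^{\,2}$, are necessary for exact steps to pass the step-length test used in \cite{ZZ} (Theorem \ref{converse}). Convergence can fail when $\theta=\bar\ell^{\,2}$.
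\item For a standard cone, if calmness holds at every multiplier, the SONC may be replaced by local exactness of the distance penalty. In particular, every local minimizer of every quadratic program is covered (Corollary \ref{cor}).
\end{itemize}

Section 2 collects optimality conditions, consequences of calmness and a property of standard cones. Section 3 studies how the multipliers vary along the solution set. Section 4 treats the subproblems and proves the convergence theorem and its converse. Section 5 gives concluding remarks.

\section{Notations and preliminaries}

Product spaces carry the Euclidean product norm, and matrix spaces carry the Frobenius norm. The closed ball with center $x$ and radius $\varepsilon$ is $B_\varepsilon(x)$, and $t_+:=\max\{t,0\}$. We write $\mathcal Jg(x)$ for the derivative of $g$ and $\nabla g(x)$ for its adjoint. The symbols $\Pi_K$, $\mathcal T_K$, $\mathcal N_K$ and $\mathcal T_K^2$ stand for the projection, tangent cone, normal cone and second-order tangent set, and $\sigma(\cdot,S)$ is the support function of $S$; see \cite{BS,RW}.

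\begin{definition}\label{d:red}
The set $K$ is $\mathcal C^2$-cone reducible if, for each $\bar y\in K$, there are a pointed closed convex cone $C$ in a Euclidean space and a $\mathcal C^2$ map $\Theta$ defined near $\bar y$ such that $\Theta(\bar y)=0$, $\Theta'(\bar y)$ is onto, and $K$ coincides with $\Theta^{-1}(C)$ near $\bar y$.
\end{definition}

\subsection{Optimality conditions for conic programming}

Let $L(x,\lambda):=f(x)+\langle\lambda,g(x)\rangle$. The KKT solution mapping is
\[
\SK(a,b):=\{(x,\lambda)\mid \nabla_xL(x,\lambda)=a,\ \lambda\in\mathcal N_K(g(x)+b)\}.
\]
Its graph is closed. We write $Z:=\SK(0,0)$ for the set of KKT points and $\Lambda(x):=\{\lambda\mid(x,\lambda)\in Z\}$. The letter $z$ denotes a pair $(x,\lambda)$, with matching accents and indices. Throughout, $\bar z\in Z$ is a fixed reference point and $\bar y:=g(\bar x)$.

When the perturbation of the constraint is treated as a variable, multipliers always exist.

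\begin{lemma}\label{fermat}
Let $p:X\to\mathbb R$ be $\mathcal C^1$, and let $\chi:H\to\mathbb R$ be the sum of a convex function and a $\mathcal C^1$ function. If $(x,u)$ is a local minimizer of $f(x)+p(x)+\chi(u)$ subject to $g(x)+u\in K$, then $(x,\lambda)\in\SK(-\nabla p(x),u)$ for some $\lambda\in-\partial\chi(u)$.
\end{lemma}
\begin{proof}
The map $(x,u)\mapsto g(x)+u$ has a surjective derivative. By \cite[Exercise 6.7]{RW}, the normals to the constraint set are the pairs $(\nabla g(x)\lambda,\lambda)$ with $\lambda\in\mathcal N_K(g(x)+u)$. The objective is locally Lipschitz, so one of these normals is the negative of one of its subgradients \cite[Theorem 8.15]{RW}.
\end{proof}

On the critical cone $C(\bar x):=\{d\mid\mathcal Jg(\bar x)d\in\mathcal T_K(\bar y),\ \langle\bar\lambda,\mathcal Jg(\bar x)d\rangle=0\}$, define
\[
Q(d):=\langle\nabla^2_{xx}L(\bar z)d,d\rangle-\sigma\big(\bar\lambda,\mathcal T_K^2(\bar y,\mathcal Jg(\bar x)d)\big).
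\]

\begin{definition}
The SOSC holds at $\bar z$ if $Q(d)>0$ for all $d\in C(\bar x)\setminus\{0\}$. The second-order necessary condition (SONC) holds at $\bar z$ if $Q(d)\ge0$ for all $d\in C(\bar x)$.
\end{definition}

Both conditions refer to the single multiplier $\bar\lambda$. In this form the SONC follows from local optimality only under further assumptions; Proposition \ref{penalty} gives one such result.

For $z\in Z$, define
\[
\Delta_z(d,u):=\begin{cases}f(x+d)-f(x)-\langle\lambda,u\rangle&\mbox{if }g(x+d)+u\in K,\\ +\infty&\mbox{otherwise.}\end{cases}
\]
If $y:=g(x+d)+u\in K$, then
\[
\Delta_z(d,u)=L(x+d,\lambda)-L(x,\lambda)-\langle\lambda,y-g(x)\rangle,\qquad \langle\lambda,y-g(x)\rangle\le0 .
\]
Since $\nabla_xL(z)=0$, Taylor's formula has two consequences. First, there is a constant $\rho\ge1$ such that
\begin{equation}\label{low}
\Delta_z(d,u)\ge-\rho\|d\|^2\qquad\mbox{for all } z\in Z\cap B_1(\bar z),\ \|d\|\le2,\ u\in H.
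\end{equation}
Second, if $z_j\to\bar z$ in $Z$, $0<t_j\to0$, $d_j\to d$ and $g(x_j+t_jd_j)+u_j=g(x_j)+t_jh_j\in K$, then
\begin{equation}\label{exp}
\begin{aligned}
\frac{\Delta_{z_j}(t_jd_j,u_j)}{t_j^2}&=\frac12\langle\nabla^2_{xx}L(\bar z)d,d\rangle-\frac{\langle\lambda_j,h_j\rangle}{t_j}+o(1),\\
h_j&=\mathcal Jg(\bar x)d+u_j/t_j+o(1).
\end{aligned}
\end{equation}
The next lemma is a form of the reduction argument in \cite[Section 3.4.4]{BS}.

\begin{lemma}\label{second}
(a) For each $d\in C(\bar x)$ there is $u(t)=O(t^2)$ such that $\Delta_{\bar z}(td,u(t))=\frac12t^2Q(d)+o(t^2)$ as $t\downarrow0$.

(b) If the SONC holds, then $\liminf_j\Delta_{\bar z}(t_jd_j,u_j)/t_j^2\ge0$ whenever $0<t_j\to0$, $\{d_j\}$ is bounded and $u_j=o(t_j)$.
\end{lemma}
\begin{proof}
Take $\Theta$ and $C$ from Definition \ref{d:red}. By \cite[Section 3.4.4]{BS}, we have $\mathcal T_K(\bar y)=\{h\mid\Theta'(\bar y)h\in C\}$ and $\bar\lambda=\Theta'(\bar y)^*\bar\mu$ with $\bar\mu$ in the polar of $C$. Moreover,
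\[
-\sigma(\bar\lambda,\mathcal T_K^2(\bar y,h))=\langle\bar\mu,\Theta''(\bar y)(h,h)\rangle
\]
for $h\in\mathcal T_K(\bar y)$ orthogonal to $\bar\lambda$. For small $w$,
\begin{equation}\label{theta}
-\langle\bar\lambda,w\rangle=-\langle\bar\mu,\Theta(\bar y+w)\rangle+\tfrac12\langle\bar\mu,\Theta''(\bar y)(w,w)\rangle+o(\|w\|^2).
\end{equation}

(a) Let $h:=\mathcal Jg(\bar x)d$. As $\Theta'(\bar y)$ is onto, the Lyusternik--Graves theorem gives $w(t)=th+O(t^2)$ with $\Theta(\bar y+w(t))=t\Theta'(\bar y)h\in C$. The first term on the right of (\ref{theta}) then vanishes. Put $u(t):=\bar y+w(t)-g(\bar x+td)$ and use (\ref{exp}).

(b) Suppose that, along a subsequence, the quotients have a negative limit and $d_j\to d$. By (\ref{exp}), $h_j\to h:=\mathcal Jg(\bar x)d$ and $\langle\bar\lambda,h_j\rangle=O(t_j)$. Hence $d\in C(\bar x)$. For $w=t_jh_j$, the first term on the right of (\ref{theta}) is non-negative. The limit is therefore at least $Q(d)/2\ge0$, a contradiction.
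\end{proof}

\subsection{Calmness of the KKT solution mapping}

We say that $\SK$ is \emph{calm at $\bar z$} (that is, at the origin for $\bar z$) if there are $\tau,\varepsilon>0$ such that
\begin{equation}\label{calm}
\dist(z,Z)\le\tau\|(a,b)\|\qquad\mbox{whenever } z\in\SK(a,b)\cap B_\varepsilon(\bar z).
\end{equation}
Restricting (\ref{calm}) to small $(a,b)$ gives the same notion, because its left side is at most $\varepsilon$. \emph{Semi-isolated calmness} is the stronger property in which $Z$ is replaced by $\{\bar x\}\times\Lambda(\bar x)$.

The KKT residual
\[
r(z):=\|\nabla_xL(x,\lambda)\|+\|g(x)-\Pi_K(g(x)+\lambda)\|
\]
is locally Lipschitz and vanishes exactly on $Z$. Hence, for some $\hat\kappa>0$,
\begin{equation}\label{rup}
r(z)\le\hat\kappa\dist(z,Z)\qquad\mbox{for all }z\in B_1(\bar z).
\end{equation}
If $z\in\SK(a,b)$, then $\lambda=(I-\Pi_K)(g(x)+b+\lambda)$. Since $I-\Pi_K$ is nonexpansive,
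\begin{equation}\label{rab}
r(z)\le\|a\|+\|b\|\qquad\mbox{for all }z\in\SK(a,b).
\end{equation}
In the other direction, for any $z$ the vector $b:=\Pi_K(g(x)+\lambda)-g(x)$ satisfies
\[
(x,\lambda-b)\in\SK\big(\nabla_xL(z)-\nabla g(x)b,\,b\big).
\]
These two facts give the familiar equivalence of calmness with the error bound
\begin{equation}\label{eb}
\dist(z,Z)\le\tau' r(z)\qquad\mbox{for some }\tau'>0\mbox{ and all }z\mbox{ near }\bar z .
\end{equation}

We shall use two properties of the set $Z$.
\begin{itemize}
\item[(V)] $f(x)=f(\bar x)$ for all $z\in Z$ near $\bar z$.
\item[(L)] There is $\ell\ge0$ such that $\dist(\lambda,\Lambda(x'))\le\ell\|x-x'\|$ for all $z,z'\in Z$ near $\bar z$.
\end{itemize}
Let $\bar\ell$ be the infimum of the constants $\ell$ in (L), where the neighborhood may depend on $\ell$. Property (V) is a local form of the separation of stationary values of Luo and Tseng \cite{LT}. Property (L) is the Aubin property of $\Lambda$ along the solution set.

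The next two lemmas are auxiliary, and we claim no novelty for them. The second is a primal-dual version of the known passage from an error bound to a \L ojasiewicz inequality; see \cite{LP}.

\begin{lemma}\label{values}
If $K$ is a standard cone and $\SK$ is calm at $\bar z$, then (V) holds.
\end{lemma}
\begin{proof}
Let $F(z):=(\nabla_xL(z),\,g(x)-\Pi_K(g(x)+\lambda))$. The map $\Pi_K$ is Lipschitz and semialgebraic, hence semismooth \cite{BDL}. Semismoothness is preserved under composition, so by \cite[Section 7.4]{FP} the Clarke Jacobian of $F$ satisfies
\[
\max_{G\in\partial F(z)}\|F(z)-F(\bar z)-G(z-\bar z)\|=o(\|z-\bar z\|).
\]
Using (\ref{eb}), choose $\tau''>0$ and $\varepsilon\in(0,1]$ such that $\dist(z,Z)\le\tau''\|F(z)\|$ on $B_\varepsilon(\bar z)$, and $\|G(z-\bar z)\|\le\|z-\bar z\|/(4\tau'')$ for all $z\in Z\cap B_\varepsilon(\bar z)$ and $G\in\partial F(z)$.

Fix $z\in Z\cap B_\varepsilon(\bar z)$ with $z\ne\bar z$. The mean value theorem and the upper semicontinuity of $\partial F$ \cite[Section 2.6]{Clarke} give $\|F(z+t(\bar z-z))\|\le t\|z-\bar z\|/(2\tau'')$ for small $t>0$. Thus some $z_t\in Z$ lies within $t\|z-\bar z\|/2$ of $z+t(\bar z-z)$. It satisfies
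\[
\|z_t-\bar z\|\le(1-t/2)\|z-\bar z\|,\qquad |f(x_t)-f(x)|\le\rho\|x_t-x\|^2=O(t^2),
\]
where we applied (\ref{low}) with $u=0$ at both $z$ and $z_t$.

Consequently, for any $\eta>0$, no point other than $\bar z$ can maximize $|f(x)-f(\bar x)|-\eta\|z-\bar z\|$ over the compact set $Z\cap B_\varepsilon(\bar z)$. The maximum is therefore zero. Letting $\eta\downarrow0$ proves (V).
\end{proof}

\begin{lemma}\label{loj}
If $\SK$ is calm at $\bar z$ and (V) holds, then there are a neighborhood $\mathcal W$ of $\bar z$ and a constant $\Gamma\ge\rho$ such that
\begin{equation}\label{key}
f(x')-f(\bar x)-\langle\lambda',b\rangle+\Gamma\|(a,b)\|^2\ge0\qquad\mbox{whenever }z'\in\SK(a,b)\cap\mathcal W.
\end{equation}
\end{lemma}
\begin{proof}
Let $\hat z$ be a point of $Z$ nearest to $z'$, so that $\|\hat z-\bar z\|\le2\|z'-\bar z\|$. For $z'$ near $\bar z$, (V), (\ref{low}) and (\ref{calm}) give
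\[
f(x')-f(\bar x)-\langle\lambda',b\rangle=\Delta_{\hat z}(x'-\hat x,b)-\langle\lambda'-\hat\lambda,b\rangle\ge-(\rho\tau^2+\tau)\|(a,b)\|^2 .
\]
Take $\Gamma:=\max\{\rho,\rho\tau^2+\tau\}$.
\end{proof}

\subsection{A rescaling property of standard cones}

Let $K$ be a standard cone. We regard $\mathbb R_+$ as the positive semidefinite cone $\mathbb S^1_+$, and second-order cones of dimension at most two as orthants. The eigenvalues of a second-order cone block $(w_0,w')$ are $(w_0\pm\|w'\|)/\sqrt2$.

For $\lambda\in\mathcal N_K(y)$, let $\Sigma(y,\lambda)\subset\mathbb R_+$ be the set of eigenvalues of all blocks of $y$ and $-\lambda$, the blocks of zero cones being omitted. Its cardinality is bounded by a number depending only on $K$. The following lemma shows that a feasible direction can be stretched across a range of lengths that contains no such eigenvalue.

\begin{lemma}\label{scale}
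Let $K$ be a standard cone and $\lambda_j\in\mathcal N_K(y_j)$. Let $s_j,t_j,T_j>0$ satisfy
\begin{equation}\label{gap}
s_j/t_j\to0,\qquad t_j/T_j\to0,\qquad\Sigma(y_j,\lambda_j)\cap(s_j,T_j)=\emptyset .
\end{equation}
Suppose that $y_j+t_jh_j\in K$, $\|h_j\|\le M$ and $\pi_j:=-\langle\lambda_j,h_j\rangle/t_j\le M$, where $M>0$. Then for every $\eta\in(0,1/(2M)]$ there are $h'_j$ such that $y_j+\eta T_jh'_j\in K$ for large $j$ and
\[
\|h'_j-h_j\|\le2M\eta\|h_j\|+o(1),\qquad-\frac{\langle\lambda_j,h'_j\rangle}{\eta T_j}\le(1+4M\eta)\pi_j+o(1).
\]
\end{lemma}
\begin{proof}
Each block contributes a non-negative amount to $\pi_j$, so it is enough to treat one block. For a zero cone, take $h'_j=h_j=0$.

Let $K=\mathbb S^n_+$. We drop the index $j$, put $R:=\eta T$, and take $j$ so large that $s<t\le R$. In a suitable orthonormal basis, $y$ and $-\lambda$ are diagonal, with entries $y_{ii}\ge0$ and $m_i\ge0$ such that $y_{ii}m_i=0$. Define
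\[
I:=\{i\mid y_{ii}\ge T\},\quad J:=\{1,\dots,n\}\setminus I,\quad J_1:=\{i\mid m_i\ge T\}\subset J,\quad J_0:=J\setminus J_1 .
\]
Then $m_i=0$ on $I$. By (\ref{gap}), $y_{ii}\le s$ on $J$ and $m_i\le s$ on $J_0$. For $\xi\in[0,R]$ we have
\[
(1-M\eta)y_{II}\preceq y_{II}+\xi h_{II}\preceq(1+M\eta)y_{II}.
\]
Let $W(\xi):=h_{JI}(y_{II}+\xi h_{II})^{-1}h_{IJ}$, understood as zero if $I=\emptyset$. Since $M\eta\le1/2$,
\begin{equation}\label{W}
W(\xi)\succeq0,\qquad\|W(\xi)\|\le2M\|h\|/T,\qquad W(R)\preceq(1+4M\eta)W(t).
\end{equation}
Taking a Schur complement in $y+th\succeq0$ shows that
\[
P:=t^{-1}y_{JJ}+h_{JJ}-tW(t)\succeq0 .
\]
By (\ref{gap}) and (\ref{W}), $P=h_{JJ}+o(1)$. Furthermore,
\begin{equation}\label{pi}
\pi=t^{-2}\sum_{i=1}^nm_i(y+th)_{ii}\ge\sum_{i\in J_1}m_i\big(t^{-1}P_{ii}+W(t)_{ii}\big).
\end{equation}
Thus $P_{ii}\le Mt/T\to0$ for $i\in J_1$. Let $P'$ be obtained from $P$ by setting the rows and columns indexed by $J_1$ to zero. Since $P$ is bounded and positive semidefinite, $P'\succeq0$ and $P'=P+o(1)$.

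Let $h'$ be obtained from $h$ by replacing $h_{JJ}$ with $P'+RW(R)$. The Schur complement of the $II$ block in $y+Rh'$ is $y_{JJ}+RP'\succeq0$, so $y+Rh'\in K$. By (\ref{W}), $\|h'-h\|\le2M\eta\|h\|+o(1)$. Finally, (\ref{W}) and (\ref{pi}) give
\[
-\frac{\langle\lambda,h'\rangle}R=\sum_{i\in J_0}\frac{m_ih'_{ii}}R+\sum_{i\in J_1}m_iW(R)_{ii}\le O(s/R)+(1+4M\eta)\pi ,
\]
and $s/R\to0$.

Now let $K\subset\mathbb R\times\mathbb R^n$ be a second-order cone with $n\ge2$. By complementarity, the $\mathbb R^n$-parts of $y_j$ and $\lambda_j$ are linearly dependent. Hence $y_j,\lambda_j,h_j\in\mathbb R\times E_j$ for some plane $E_j$. In orthonormal coordinates on $E_j$, the map
\[
(w_0,w_1,w_2)\mapsto\frac1{\sqrt2}\begin{pmatrix}w_0+w_1&w_2\\w_2&w_0-w_1\end{pmatrix}
\]
is an isometry that preserves eigenvalues and carries $K\cap(\mathbb R\times E_j)$ onto $\mathbb S^2_+$. The semidefinite case therefore applies.
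\end{proof}

\section{Stability of multipliers along the solution set}

The goal of this section is to derive (L) from calmness and the SONC. For $z\in Z$ and $t>0$, we introduce the local exact penalty parameter
\[
\beta_z(t):=\inf\{\gamma\ge0\mid\Delta_z(d,u)\ge-\gamma\|u\|\ \mbox{ for all }\|d\|\le t,\ u\in H\}\in[0,+\infty].
\]
It is non-decreasing in $t$, and the infimum is attained when finite. Its relevance to (L) comes from the following observation.

\begin{lemma}\label{transfer}
Let $z,z'\in Z$ with $f(x)=f(x')$ and $\|x-x'\|<t$, and let $\gamma\ge0$. If $\Delta_z(d,u)\ge-\gamma\|u\|$ for all $\|d\|\le t$ and all $u$ in a neighborhood of $0$, then $\dist(\lambda,\Lambda(x'))\le\gamma$.
\end{lemma}
\begin{proof}
The function $\Delta_z(d,u)+\gamma\|u\|$ vanishes at $(x'-x,0)$, so it has a local minimum there. Apply Lemma \ref{fermat} with $p=0$ and $\chi(u)=\gamma\|u\|-\langle\lambda,u\rangle$.
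\end{proof}

It thus suffices to show that $\beta_z(t)=O(t)$ uniformly in $z$. The first step is that (\ref{key}) turns an approximate penalty inequality into an exact one on a smaller ball. Given $\Gamma\ge\rho$, we set
\[
\kappa:=\frac1{4\Gamma},\qquad q:=1-\frac{\kappa}{4\rho}\in\Big[\frac34,1\Big).
\]

\begin{lemma}\label{improve}
Suppose that (\ref{key}) holds on a set $\mathcal W$ with $\Gamma\ge\rho$. Let $z\in Z\cap B_1(\bar z)$ with $f(x)=f(\bar x)$. Let $t\in(0,1]$ and $\gamma\ge0$ satisfy $B_{2t}(x)\times B_{\gamma+4\Gamma t}(\lambda)\subset\mathcal W$.

(a) If $\Delta_z(d,u)\ge-\gamma\|u\|-\kappa t^2$ for all $\|d\|\le2t$ and $u\in H$, then $\beta_z(t)\le\gamma+2\Gamma t$.

(b) If $\beta_z(2t)\le\gamma$, then $\beta_z(t)\le q\beta_z(2t)+2\Gamma t$.
\end{lemma}
\begin{proof}
(a) Put $\gamma':=\gamma+2\Gamma t$. On the compact set $\Omega:=\{(d,u)\mid\|d\|\le2t,\ \|u\|\le t\}$, consider the lower semicontinuous function
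\[
\Phi(d,u):=\Delta_z(d,u)+\gamma'\|u\|-\Gamma\|u\|^2+\kappa(\|d\|-t)_+^2 .
\]
By assumption, $\Phi(d,u)\ge\Gamma t\|u\|-\kappa t^2+\kappa(\|d\|-t)^2_+$ on $\Omega$. Since $\Gamma\ge\kappa$, we have $\Phi\ge0$ on the boundary of $\Omega$.

Suppose that the minimum of $\Phi$ is negative. It is then attained at an interior point $(d,u)$. Lemma \ref{fermat} gives $(x+d,\lambda')\in\SK(a,u)$, where
\[
\|a\|=2\kappa(\|d\|-t)_+,\qquad\lambda'=\lambda-\gamma'e+2\Gamma u,\qquad\|e\|\le1,\quad\langle e,u\rangle=\|u\| .
\]
As $\|\lambda'-\lambda\|\le\gamma+4\Gamma t$, this point lies in $\mathcal W$. We have
\[
\langle\lambda'-\lambda,u\rangle=-\gamma'\|u\|+2\Gamma\|u\|^2,\qquad\Gamma\|a\|^2=\kappa(\|d\|-t)_+^2 .
\]
Therefore
\[
\Phi(d,u)=f(x+d)-f(\bar x)-\langle\lambda',u\rangle+\Gamma\|(a,u)\|^2,
\]
which is non-negative by (\ref{key}). This contradiction shows that $\Phi\ge0$ on $\Omega$.

In particular, $\Delta_z(d,u)\ge-\gamma'\|u\|$ when $\|d\|\le t$ and $\|u\|\le t$. When $\|d\|\le t<\|u\|$, the same inequality follows from (\ref{low}), because $\rho t^2\le\gamma'\|u\|$.

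(b) For $\|d\|\le2t$, both $-\beta_z(2t)\|u\|$ and $-4\rho t^2$ are lower bounds for $\Delta_z(d,u)$. Averaging them with weights $q$ and $1-q$ gives $\Delta_z(d,u)\ge-q\beta_z(2t)\|u\|-\kappa t^2$. Apply (a) with $q\beta_z(2t)$ in place of $\gamma$.
\end{proof}

We shall use this lemma in the following sequential form.

\begin{lemma}\label{seq}
Let $\SK$ be calm at $\bar z$, let (V) hold, and take $\Gamma$ from Lemma \ref{loj}. Let $z_j\to\bar z$ in $Z$ and $0<t_j\to0$.

(a) If $\beta_{z_j}(t_j)/t_j\to\infty$, then there are $d_j$ and $u_j$ with $\|d_j\|\le2$, $u_j=o(t_j)$ and $\Delta_{z_j}(t_jd_j,u_j)\le-\kappa t_j^2$ for large $j$.

(b) If $\beta_{z_j}(t_j)\le At_j$ for a constant $A$, then for each integer $m\ge1$ we have $\beta_{z_j}(2^{-m}t_j)\le q^m(A+4\Gamma)t_j$ for large $j$.
\end{lemma}
\begin{proof}
(a) Let $\gamma_j:=\min\{\sqrt{t_j},\beta_{z_j}(t_j)/2\}$. Then $\gamma_j\to0$, $t_j/\gamma_j\to0$, and $\gamma_j+2\Gamma t_j<\beta_{z_j}(t_j)$ for large $j$. By Lemma \ref{improve}(a) and (\ref{low}), there are $d_j$ and $u_j$ with $\|d_j\|\le2$ and
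\[
-4\rho t_j^2\le\Delta_{z_j}(t_jd_j,u_j)<-\gamma_j\|u_j\|-\kappa t_j^2 .
\]
Hence $\|u_j\|\le4\rho t_j^2/\gamma_j=o(t_j)$.

(b) Applying Lemma \ref{improve}(b) $m$ times, with $\gamma=At_j$, gives
\[
\beta_{z_j}(2^{-m}t_j)\le q^m\Big(A+2\Gamma\sum_{i=1}^m(2q)^{-i}\Big)t_j .
\]
The sum is at most $2$, since $q\ge3/4$.
\end{proof}

At the reference point, the desired bound now follows directly.

\begin{proposition}\label{center}
Let $\SK$ be calm at $\bar z$, and let (V) and the SONC hold. Then there are $A_0,t_0>0$ such that $\beta_{\bar z}(t)\le A_0t$ for $0<t\le t_0$. In particular, $\bar x$ minimizes $f$ over the feasible points in $B_{t_0}(\bar x)$.
\end{proposition}
\begin{proof}
If the bound failed, Lemma \ref{seq}(a) with $z_j=\bar z$ would contradict Lemma \ref{second}(b). The last assertion is the case $u=0$ of the inequality defining $\beta_{\bar z}(t_0)$.
\end{proof}

No second-order condition has been assumed at the nearby KKT points, and their critical cones and curvature terms can differ greatly from those at $\bar z$. To reach them, we show that $\beta_z(t)/t$ cannot become unbounded as $t$ decreases from one eigenvalue to the next.

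\begin{theorem}\label{lip}
Let $K$ be a standard cone. If $\SK$ is calm at $\bar z$ and the SONC holds at $\bar z$, then (V) and (L) hold.
\end{theorem}
\begin{proof}
Lemma \ref{values} gives (V). We claim that, for some $\ell$, we have $\beta_z(t)\le\ell t$ for all $z\in Z$ near $\bar z$ and all $t$ in a fixed interval $(0,t_1]$. Property (L) then follows from Lemma \ref{transfer} by letting $t\downarrow\|x-x'\|$.

Suppose that the claim is false. Then there are $z_j\to\bar z$ in $Z$ and $0<\delta_j\to0$ such that $\beta_j(\delta_j)/\delta_j\to\infty$, where $\beta_j:=\beta_{z_j}$. Write $y_j:=g(x_j)$ and $e_j:=\|z_j-\bar z\|$.

\emph{Step 1: choice of a range free of eigenvalues.} By (V),
\[
\Delta_{z_j}(d,u)=\Delta_{\bar z}(x_j-\bar x+d,u)-\langle\lambda_j-\bar\lambda,u\rangle .
\]
Proposition \ref{center} therefore gives $\beta_j(t)\le A_0t+(A_0+1)e_j$ whenever $t+e_j\le t_0$. It follows that $e_j/\delta_j\to\infty$ and that $\beta_j(e_j)/e_j$ is bounded for large $j$.

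Arrange $e_j$, $\delta_j$ and the elements of $\Sigma(y_j,\lambda_j)\cap(\delta_j,e_j)$ in decreasing order:
\[
e_j=\xi_j^0>\xi_j^1>\dots>\xi_j^p=\delta_j .
\]
The length of this list is bounded. After passing to a subsequence, $p$ does not depend on $j$, and each sequence $\beta_j(\xi_j^i)/\xi_j^i$ has a limit in $[0,\infty]$. This limit is finite for $i=0$ and infinite for $i=p$. Hence there are consecutive terms $T_j:=\xi^i_j$ and $s_j:=\xi_j^{i+1}$, and a constant $A$, such that for large $j$
\[
\beta_j(T_j)\le AT_j,\qquad\beta_j(s_j)/s_j\to\infty,\qquad\Sigma(y_j,\lambda_j)\cap(s_j,T_j)=\emptyset .
\]
Put $t_j:=\sqrt{s_j\beta_j(s_j)}$. Then $s_j/t_j=t_j/\beta_j(s_j)\to0$. Since $\beta_j(s_j)\le AT_j$, we also have $t_j/T_j\to0$. Thus (\ref{gap}) holds. Moreover, $\beta_j(t_j)/t_j\ge\beta_j(s_j)/t_j\to\infty$.

\emph{Step 2: a direction of negative curvature.} Take $d_j$ and $u_j=o(t_j)$ from Lemma \ref{seq}(a), and define $h_j$ by $g(x_j+t_jd_j)+u_j=y_j+t_jh_j$. We may assume that $d_j\to d$, where $\|d\|\le2$. By (\ref{exp}), $h_j\to\mathcal Jg(\bar x)d$, and $\pi_j:=-\langle\lambda_j,h_j\rangle/t_j\ge0$ satisfies
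\begin{equation}\label{neg}
\tfrac12\langle\nabla_{xx}^2L(\bar z)d,d\rangle+\limsup_j\pi_j\le-\kappa .
\end{equation}
In particular, some $M>0$ bounds both $\|h_j\|$ and $\pi_j$.

\emph{Step 3: stretching the direction.} Fix an integer $m\ge1$ with $\eta:=2^{-m-1}\le1/(2M)$. Take $h'_j$ from Lemma \ref{scale}, and put
\[
R_j:=\eta T_j,\qquad u'_j:=y_j+R_jh'_j-g(x_j+R_jd).
\]
Lemma \ref{scale}, (\ref{exp}) and (\ref{neg}) yield
\begin{equation}\label{big}
\limsup_j\frac{\|u'_j\|}{R_j}\le2M^2\eta,\qquad\limsup_j\frac{\Delta_{z_j}(R_jd,u'_j)}{R_j^2}\le-\kappa+4M^2\eta .
\end{equation}
On the other hand, $\|R_jd\|\le2^{-m}T_j$. Lemma \ref{seq}(b), applied to the radii $T_j$, gives for large $j$
\[
\frac{\Delta_{z_j}(R_jd,u'_j)}{R_j^2}\ge-\frac{q^m(A+4\Gamma)}{\eta}\cdot\frac{\|u'_j\|}{R_j}.
\]
Comparing this with (\ref{big}), we obtain
\[
\kappa\le2^{1-m}M^2+2M^2(A+4\Gamma)q^m .
\]
The constants $\kappa,M,A,\Gamma$ and $q<1$ do not depend on $m$. Letting $m\to\infty$ gives a contradiction.
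\end{proof}

Lemma \ref{improve} also provides a way to verify the SONC without computing $Q$.

\begin{proposition}\label{penalty}
Let $K$ be a standard cone, and let $\SK$ be calm at $(\bar x,\lambda)$ for every $\lambda\in\Lambda(\bar x)\neq\emptyset$. The following are equivalent:

(i) the SONC holds at $(\bar x,\lambda)$ for every $\lambda\in\Lambda(\bar x)$;

(ii) the SONC holds at $(\bar x,\lambda)$ for some $\lambda\in\Lambda(\bar x)$;

(iii) $\bar x$ is a local minimizer of $f+\gamma\dist(g(\cdot),K)$ for some $\gamma\ge0$.
\end{proposition}
\begin{proof}
Clearly (i) implies (ii). Assertion (iii) follows from (ii) by Lemma \ref{values} and Proposition \ref{center}, on taking $u=\Pi_K(g(\bar x+d))-g(\bar x+d)$.

Assume (iii), and let $\bar\lambda\in\Lambda(\bar x)$ be arbitrary. Then $\beta_{\bar z}(t)\le\gamma_0:=\gamma+\|\bar\lambda\|$ for small $t$. We claim that (\ref{key}) holds on $\mathcal W=B_\varepsilon(\bar x)\times B_{\gamma_0+1}(\bar\lambda)$ for some $\varepsilon>0$ and $\Gamma\ge\rho$. Otherwise there are $z_j\in\SK(a_j,b_j)$ with $x_j\to\bar x$, $\lambda_j$ converging to some $\lambda$, and
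\[
j\|(a_j,b_j)\|^2<f(\bar x)-f(x_j)+\langle\lambda_j,b_j\rangle .
\]
This forces $(a_j,b_j)\to0$, so $\lambda\in\Lambda(\bar x)$. The last inequality then contradicts Lemmas \ref{values} and \ref{loj} at the point $(\bar x,\lambda)$. The claim is proved.

Lemma \ref{improve}(b) now gives $\beta_{\bar z}(t)\le q\beta_{\bar z}(2t)+2\Gamma t$ for small $t$. The finite limit of $\beta_{\bar z}(t)$ as $t\downarrow0$ is therefore zero. For $d\in C(\bar x)\setminus\{0\}$, Lemma \ref{second}(a) yields
\[
\tfrac12t^2Q(d)+o(t^2)\ge-\beta_{\bar z}(t\|d\|)\,\|u(t)\|=o(t^2).
\]
Hence $Q(d)\ge0$, which proves (i).
\end{proof}

\section{Local convergence analysis for PALM}

We analyze the algorithm of \cite{ZZ}, with a proximal weight $\theta$ and a relative error tolerance.

\medskip\noindent\textbf{Algorithm 4.1 (PALM).} Choose $z^0\in X\times H$ and constants $\theta,\alpha>0$. For $k=0,1,\dots$, do the following.
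\begin{enumerate}
\item Choose $c_k>0$ and $\nu_k\ge0$.
\item Find $x^{k+1}$, with $\lambda^{k+1}$ given by (\ref{dual}), such that
\begin{align}
\|\nabla_x\mathcal L(x^{k+1},\lambda^k,c_k)+\theta c_k^{-1}(x^{k+1}-x^k)\|&\le\nu_k\,r(z^k),\label{inexact}\\
\|x^{k+1}-x^k\|+\|\lambda^{k+1}-\lambda^k\|&\le\alpha\,r(z^k).\label{test}
\end{align}
\end{enumerate}
If $r(z^k)=0$, the sequence is constant from then on. The principal task is to show that Step 2 can be carried out with a constant $\alpha$ that does not depend on $c_k$.

We shall use the representation
\begin{equation}\label{rep}
\mathcal L(x,\mu,c)=\min_u\Big\{f(x)-\langle\mu,u\rangle+\frac c2\|u\|^2\ \Big|\ g(x)+u\in K\Big\}.
\end{equation}
The minimum is attained only at $u=\Pi_K(g(x)+c^{-1}\mu)-g(x)$. The updated multiplier $\lambda=\mu-cu$ satisfies
\begin{equation}\label{upd}
\lambda\in\mathcal N_K(g(x)+u),\qquad\nabla_x\mathcal L(x,\mu,c)=\nabla_xL(x,\lambda).
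\end{equation}
Given $\delta>0$, we call $(x,\lambda)$ an \emph{exact step} from $(v,\mu)$ if
\begin{equation}\label{local}
x\in\mathop{\arg\min}_{x'\in B_\delta(\bar x)}\Big\{\mathcal L(x',\mu,c)+\frac\theta{2c}\|x'-v\|^2\Big\}
\end{equation}
and $\lambda$ is the updated multiplier. Exact steps exist by compactness, but they need not be unique. This localization of the subproblem follows \cite{FS,HS,ZZ}. Those papers estimate the step by means of quadratic growth of the augmented Lagrangian, which is not available here.

\begin{proposition}\label{step}
Let $\SK$ be calm at $\bar z$, let the SONC, (V) and (L) hold, and let $\theta>\bar\ell^{\,2}$. Then there are $\delta,\varepsilon,\hat c,\hat\alpha>0$ such that, for all $c\ge\hat c$ and $(v,\mu)\in B_\varepsilon(\bar z)$, every exact step $(x,\lambda)$ from $(v,\mu)$ satisfies $\|x-\bar x\|<\delta$ and
\begin{equation}\label{bound}
\|x-v\|+\|\lambda-\mu\|\le\hat\alpha\,r(v,\mu).
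\end{equation}
\end{proposition}
\begin{proof}
Fix $\ell\in(\bar\ell,\sqrt\theta)$. Choose a ball $\mathcal U\subset B_1(\bar z)$ centered at $\bar z$ on which (\ref{calm}), (\ref{eb}), (V) and (L) hold, the last with constant $\ell$. Take $A_0,t_0$ from Proposition \ref{center}, and put
\[
A_1:=2A_0+1,\qquad\vartheta:=A_1^2+\theta+1 .
\]
The numbers $\delta\le t_0/2$ and $\varepsilon\le\delta/2$ will be fixed below, with $B_\delta(\bar z)\subset\mathcal U$. Let $z^*$ be a point of $Z$ nearest to $(v,\mu)$, and let $D:=\|(v,\mu)-z^*\|$. Then $D\le\varepsilon$ and $\|z^*-\bar z\|\le\delta$.

We first minimize over a larger ball, with an additional penalty outside $B_\delta(\bar x)$. Define
\[
\Xi(x,u):=\Big(c^2\|u\|^2+\theta\|x-v\|^2+\vartheta(\|x-\bar x\|-\delta)_+^2\Big)^{1/2}
\]
and consider the problem
\begin{equation}\label{aux}
\min_{x,u}\Big\{f(x)-\langle\mu,u\rangle+\frac1{2c}\Xi(x,u)^2\ \Big|\ x\in B_{2\delta}(\bar x),\ g(x)+u\in K\Big\}.
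\end{equation}
It has a solution, since the objective is coercive in $u$. Let $(x,u)$ be any solution, and write $\Xi:=\Xi(x,u)$ and $\lambda:=\mu-cu$. Comparison with $(x^*,0)$ and (V) give
\begin{equation}\label{comp}
2c\big[f(x)-f(\bar x)-\langle\mu,u\rangle\big]+\Xi^2\le\theta D^2 .
\end{equation}

\emph{Step 1: a rough bound.} By Proposition \ref{center}, the bracket in (\ref{comp}) is at least $-A_1\delta\|u\|$. Hence
\[
(c\|u\|-A_1\delta)^2+\vartheta(\|x-\bar x\|-\delta)^2_+\le(A_1^2+\theta)\delta^2<\vartheta\delta^2 .
\]
Thus $\|x-\bar x\|<2\delta$ and $\|\lambda-\mu\|\le(A_1+\sqrt\vartheta)\delta$. By Lemma \ref{fermat}, $(x,\lambda)\in\SK(a,u)$ with
\[
c\|a\|\le\theta\|x-v\|+\vartheta(\|x-\bar x\|-\delta)_+ .
\]
The Cauchy--Schwarz inequality gives $c\|(a,u)\|\le\sqrt{2\vartheta}\,\Xi$.

Let $\hat z$ be a point of $Z$ nearest to $(x,\lambda)$, and let $\lambda'$ be the projection of $\lambda^*$ onto $\Lambda(\hat x)$. Note that $\|\lambda'-\lambda^*\|\le\|\hat\lambda-\lambda^*\|$. The distances from $(x,\lambda)$, $\hat z$ and $(\hat x,\lambda')$ to $\bar z$ are thus at most $\delta$ times a constant depending only on $A_0$ and $\theta$. We fix $\delta$ so small that these three points lie in $\mathcal U$.

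\emph{Step 2: a bound in terms of $D$.} With $\tau_1:=\tau\sqrt{2\vartheta}$, calmness gives $\|x-\hat x\|\le\tau_1\Xi/c$. By (L),
\[
\|\lambda'-\mu\|\le\ell\|\hat x-x^*\|+D\le\ell\tau_1\Xi/c+\ell\|x-v\|+(1+\ell)D .
\]
By (V) and (\ref{low}) at the KKT point $(\hat x,\lambda')$, the bracket in (\ref{comp}) is at least
\[
-\rho\|x-\hat x\|^2-\|\lambda'-\mu\|\,\|u\| .
\]
We insert these estimates in (\ref{comp}), using $c\|u\|\le\Xi$ and $2\sqrt\theta\,c\|u\|\,\|x-v\|\le\Xi^2$. The result is
\[
\Big(1-\frac\ell{\sqrt\theta}-\frac{2\rho\tau_1^2+2\ell\tau_1}c\Big)\Xi^2\le\theta D^2+2(1+\ell)D\,\Xi .
\]
Choose $\hat c$ so that the coefficient on the left is at least $(1-\ell/\sqrt\theta)/2$ for $c\ge\hat c$. Then $\Xi$ is bounded by a constant multiple of $D$. Consequently,
\begin{equation}\label{stepD}
\|x-v\|+\|\lambda-\mu\|\le A_2D,
\end{equation}
where $A_2$ depends only on $\ell$ and $\theta$.

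\emph{Step 3: removal of the additional penalty.} Fix $\varepsilon\le\delta/2$ with $(1+A_2)\varepsilon<\delta$. By (\ref{stepD}), every solution of (\ref{aux}) has $\|x-\bar x\|<\delta$. The additional penalty vanishes on $B_\delta(\bar x)$. By (\ref{rep}), the exact steps are therefore precisely the pairs $(x,\mu-cu)$ with $(x,u)$ solving (\ref{aux}). Finally, (\ref{stepD}) and (\ref{eb}) give (\ref{bound}) with $\hat\alpha:=A_2\tau'$.
\end{proof}

We can now prove the main result. The passage from the step estimate to the rate follows the idea of Fischer's framework \cite{Fischer}; we give the short argument directly.

\begin{theorem}[Convergence of inexact PALM without the SOSC]\label{main}
Let $\bar z$ be a KKT point of (\ref{P}) at which $\SK$ is calm and the SONC holds. If $K$ is not a standard cone, assume also (V) and (L). Then $\bar\ell<\infty$. For every $\theta>\bar\ell^{\,2}$ and every sufficiently large $\alpha$, there are $\bar c,\bar\nu,\varepsilon_0,A>0$ such that the following hold whenever $z^0\in B_{\varepsilon_0}(\bar z)$, $c_k\ge\bar c$ and $0\le\nu_k\le\bar\nu$.

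(a) Algorithm 4.1 is well defined. At each iteration, every exact step, with $\delta$ as in Proposition \ref{step}, satisfies (\ref{inexact}) and (\ref{test}).

(b) Every sequence generated by the algorithm converges to a KKT point $\hat z$. Moreover, $\hat x$ is a local minimizer of (\ref{P}) and $f(\hat x)=f(\bar x)$.

(c) For all $k$, we have $A(\nu_k+c_k^{-1})\le1/2$ and
\begin{equation}\label{rate}
\|z^{k+1}-\hat z\|\le A(\nu_k+c_k^{-1})\dist(z^k,Z).
\end{equation}
In particular, $\|z^k-\hat z\|$ and $\dist(z^k,Z)$ tend to zero Q-linearly. Both rates are Q-superlinear if $c_k\to\infty$ and $\nu_k\to0$.
\end{theorem}
\begin{proof}
By Theorem \ref{lip}, (V) and (L) hold in all cases. Take $\varepsilon,\hat c,\hat\alpha$ from Proposition \ref{step}, and let $\alpha\ge\hat\alpha$. We may assume that $\varepsilon<\min\{1,t_0\}$ and that (V) holds on $B_\varepsilon(\bar z)$. Put
\[
\theta_1:=\max\{1,\theta\},\qquad A:=\max\{1,2\alpha\hat\kappa\}\cdot\max\{1,\alpha\theta_1\},\qquad\varepsilon_0:=\frac{\varepsilon}{1+2\alpha\hat\kappa}.
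\]
Choose $\bar c\ge\hat c$ and $\bar\nu>0$ with $A(\bar\nu+\bar c^{-1})\le1/2$.

Suppose that $z^k\in B_\varepsilon(\bar z)$. By Proposition \ref{step}, every exact step satisfies (\ref{test}). It also satisfies (\ref{inexact}), because it comes from an interior minimizer in (\ref{local}).

Now let $z^{k+1}$ be any point accepted in Step 2. By (\ref{upd}) and (\ref{inexact}), $z^{k+1}\in\SK(a,b)$ with
\[
\|a\|\le\nu_kr(z^k)+\theta c_k^{-1}\|x^{k+1}-x^k\|,\qquad b=c_k^{-1}(\lambda^k-\lambda^{k+1}).
\]
Hence (\ref{rab}) and (\ref{test}) give
\begin{equation}\label{contract}
r(z^{k+1})\le(\nu_k+\alpha\theta_1c_k^{-1})\,r(z^k)\le\tfrac12r(z^k).
\end{equation}
By induction, (\ref{test}), (\ref{contract}) and (\ref{rup}) show that $\|z^k-\bar z\|\le\varepsilon_0+2\alpha r(z^0)\le\varepsilon$ for all $k$. This proves (a).

The steps are summable and $r(z^k)\to0$. The sequence thus converges to some $\hat z\in Z\cap B_\varepsilon(\bar z)$, and
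\begin{equation}\label{tail}
\|z^k-\hat z\|\le2\alpha\,r(z^k).
\end{equation}
By (V), $f(\hat x)=f(\bar x)$. Since $\|\hat x-\bar x\|<t_0$, Proposition \ref{center} shows that $\hat x$ is a local minimizer. This proves (b).

Estimate (\ref{rate}) follows from (\ref{tail}) at the index $k+1$, (\ref{contract}) and (\ref{rup}). The remaining assertions follow from $\dist(z^k,Z)\le\|z^k-\hat z\|$.
\end{proof}

\begin{remark}\label{compare}\rm
Zhang and Zhang \cite[Theorem 3.1]{ZZ} assume the SOSC and calmness of the multiplier mapping $(a,b)\mapsto\{\lambda\mid(\bar x,\lambda)\in\SK(a,b)\}$ at the origin for $\bar\lambda$. These assumptions imply semi-isolated calmness of $\SK$; see \cite{MS} and \cite[Proposition 2.2]{ZZ}. Then $\SK$ is calm, and $x=\bar x$ at all KKT points near $\bar z$. Thus (V) and (L) hold with $\bar\ell=0$, and Theorem \ref{main} applies with $\theta=1$ for every $\mathcal C^2$-cone reducible $K$. Their tolerance $o(r(z^k))$ corresponds to $\nu_k\to0$. Their theorem is therefore a special case of ours. In this comparison we take the data to be $\mathcal C^2$, as in the results of \cite{HS} used in their proof, and we note that (\ref{dual}) agrees with their update formula when $K$ is a cone.
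\end{remark}

The next result contains no second-order assumption.

\begin{corollary}\label{cor}
Let $K$ be a standard cone and let $\bar x$ be a local minimizer of (\ref{P}). The conclusions of Theorem \ref{main} hold at $(\bar x,\bar\lambda)$ for every $\bar\lambda\in\Lambda(\bar x)$ in each of the following cases.

(i) $\SK$ is calm at $(\bar x,\lambda)$ for all $\lambda\in\Lambda(\bar x)$, and $\bar x$ locally minimizes $f+\gamma\dist(g(\cdot),K)$ for some $\gamma\ge0$. The latter condition holds under Robinson's constraint qualification.

(ii) $f$ is quadratic, $g$ is affine and $K=\{0\}\times\mathbb R^m_+$.
\end{corollary}
\begin{proof}
In case (i), apply Proposition \ref{penalty} and Theorem \ref{main}. Robinson's constraint qualification bounds the distance to the feasible set locally by a multiple of $\dist(g(x),K)$ \cite[Theorem 2.87]{BS}. Such a bound makes the penalty exact \cite[Proposition 2.4.3]{Clarke}.

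In case (ii), the same bound holds by Hoffman's lemma. The graph of $\SK$ is a finite union of polyhedra, so $\SK$ is calm at every KKT point \cite{Robinson}. Thus case (i) applies.
\end{proof}

We now show that the assumptions cannot be weakened if exact steps are to pass the test (\ref{test}).

\begin{theorem}[Necessity of the assumptions]\label{converse}
Let $\bar z\in Z$ and $\theta>0$. Suppose that there are $\delta,\varepsilon,\hat c,\hat\alpha>0$ such that (\ref{bound}) holds for every exact step from every $(v,\mu)\in B_\varepsilon(\bar z)$ and every $c\ge\hat c$. Then $\SK$ is calm at $\bar z$, the SONC, (V) and (L) hold, and $\theta\ge\bar\ell^{\,2}$.
\end{theorem}
\begin{proof}
Reduce $\varepsilon$ so that $\varepsilon\le\min\{1,\delta/4\}$ and $(1+\hat\alpha\hat\kappa)\varepsilon<\delta$. Exact steps from $B_\varepsilon(\bar z)$ then come from interior minimizers, so they satisfy (\ref{inexact}) with $\nu_k=0$. Starting from any $z^0$ near $\bar z$, take exact steps with a large constant $c$. The derivation of (\ref{contract}) and (\ref{tail}) applies and gives $\dist(z^0,Z)\le2\hat\alpha r(z^0)$. This is (\ref{eb}), so $\SK$ is calm at $\bar z$.

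Let $z\in Z\cap B_\varepsilon(\bar z)$. By (\ref{bound}), the exact step from $z$ is $z$ itself. Since $\mathcal L(x,\lambda,c)=f(x)$, (\ref{rep}) gives
\begin{equation}\label{fixed}
\Delta_z(d,u)+\frac c2\|u\|^2+\frac\theta{2c}\|d\|^2\ge0\qquad\mbox{for all }\|d\|\le3\varepsilon,\ u\in H,\ c\ge\hat c .
\end{equation}
For $z=\bar z$, Lemma \ref{second}(a) and (\ref{fixed}) yield $Q(d)+\theta\|d\|^2/c\ge0$ on $C(\bar x)$. Letting $c\to\infty$ proves the SONC.

Taking $u=0$ and $c\to\infty$ in (\ref{fixed}) gives $\Delta_z(d,0)\ge0$. Hence $f(x')\ge f(x)$ for all $z,z'\in Z\cap B_\varepsilon(\bar z)$, which proves (V).

Finally, for such $z,z'$, let $\|x-x'\|<t\le3\varepsilon$. For small $u\ne0$ we may take $c=\sqrt\theta\,t/\|u\|$ in (\ref{fixed}). This gives $\Delta_z(d,u)\ge-\sqrt\theta\,t\|u\|$ for $\|d\|\le t$. Applying Lemma \ref{transfer} and letting $t\downarrow\|x-x'\|$, we obtain (L) with $\ell=\sqrt\theta$.
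\end{proof}

The first example below shows that the inequality $\theta>\bar\ell^{\,2}$ must be strict. In particular, the weight cannot be omitted. The problem appears in \cite[Remark 2.1]{HTP} as an instance whose ALM subproblems are unbounded below.

\begin{example}\rm
Consider $\min\{x_1x_2\mid x_2=0\}$. Here $Z=\{(x,\lambda)\mid x_2=0,\ x_1+\lambda=0\}$ and $\bar\ell=1$. By Corollary \ref{cor}, PALM converges locally Q-linearly for every $\theta>1$. For $\theta=1$ and $\nu_k=0$, the iteration satisfies
\[
x_1^{k+1}=x_1^k-c_kx_2^{k+1},\qquad\lambda^{k+1}=\lambda^k+c_kx_2^{k+1}.
\]
Thus $x_1^k+\lambda^k$ is constant. If $x_1^0+\lambda^0\ne0$, the iterates stay away from $Z$ for every choice of $\{c_k\}$, even if the test (\ref{test}) is dropped.

The Hessian of $\mathcal L(\cdot,\lambda,c)$ has determinant $-1$, so the augmented Lagrangian has no local saddle point. Moreover, the KKT operator $T(z)=(x_2,x_1+\lambda,-x_2)$ satisfies $\langle T(z),z-z^*\rangle=2x_2(x_1-x_1^*)$ for $z^*\in Z$, while $\|T(z)\|^2=2x_2^2$ when $\lambda=-x_1$. Hence no weak Minty inequality $\langle T(z),z-z^*\rangle\ge-\gamma\|T(z)\|^2$ holds near any KKT point.
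\end{example}

\begin{example}\rm
Consider the semidefinite program
\[
\min_{U,V,w}\ \langle U,V\rangle+w^2\quad\mbox{s.t.}\quad U\in\mathbb S^n_+,\quad V\in\mathbb S^n_+,\quad w^2=0,
\]
with multiplier $\lambda=(Y_1,Y_2,\zeta)$ and reference point $\bar z=0$. The KKT points are given by
\[
U,V\succeq0,\quad\langle U,V\rangle=0,\quad w=0,\quad Y_1=-V,\quad Y_2=-U,\quad\zeta\in\mathbb R .
\]
For any $z$, the matrices $U':=\Pi_{\mathbb S^n_+}(U-V)$ and $V':=U'-U+V$ are positive semidefinite and orthogonal to each other, and $\|U-U'\|=\|V-V'\|\le r(z)$. The quantities $\|Y_1+V\|$, $\|Y_2+U\|$ and, for $|\zeta|\le1/2$, $|w|$ are also at most $r(z)$. Thus (\ref{eb}) holds. The SONC holds because $Q(d)=2\langle d_U,d_V\rangle+2d_w^2\ge0$ when $d_U,d_V\succeq0$. Since $\bar\ell=1$, Theorem \ref{main} applies for every $\theta>1$.

Near the origin, the solution set is neither convex nor a smooth manifold. The multiplier sets are unbounded, and the SOSC, strict complementarity and Robinson's constraint qualification all fail at $\bar z$. Furthermore, $\mathcal L((tI,-tI/c,0),0,c)=-nt^2/(2c)<0$ for $t>0$. Hence $\bar x$ is not a local minimizer of $\mathcal L(\cdot,\bar\lambda,c)$ for any $c$.
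\end{example}

\section{Conclusion}

For nonlinear, second-order cone and semidefinite programs, calmness of the KKT solution mapping and the SONC at one KKT point give local Q-linear convergence of inexact PALM, provided that $\theta>\bar\ell^{\,2}$. The rate is superlinear when $c_k\to\infty$ and the relative errors tend to zero. These two assumptions characterize the KKT points near which, for some weight, exact steps pass the step-length test for all large penalty parameters. For general $\mathcal C^2$-cone reducible sets, the characterization includes (V) and (L). We do not know whether those two properties follow from calmness and the SONC for every such set.

\end{document}
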